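# The Bit Complexity of Fair Non-Convex Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness-aware decentralized learning trains a model that serves the worst-off client as well as the average one. Many algorithms try to lower its communication cost through compression, client sampling, or event triggering, but the limit of such savings has been unknown. We determine this limit for smooth non-convex losses. Consider $n$ clients, a $d$-dimensional model, $L$-smooth losses, an initial gap $\Delta$, and an objective that puts weight $\rho$ on the worst client and $1-\rho$ on the average. For $1/n\le\rho\le1$, finding an $\varepsilon$-stationary point takes
$$\widetilde\Theta\big(\sqrt\rho\;nd\,L\Delta/\varepsilon^2\big)$$
bits. The lower bound holds on every network and for every randomized protocol, with unrestricted messages and local computation. A trust-region algorithm attains it on networks of polylogarithmic diameter. For constant $\rho$ and large $d$, a second algorithm attains it on every connected network. Thus min-max fairness requires as much communication as sending every client's full gradient in every iteration of gradient descent, up to logarithmic factors. This is about $\sqrt n$ times more than suffices for the average loss.

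## I. Introduction

In federated and decentralized learning, clients train a model together while their data stay local. When the data are heterogeneous, a model with small average loss can perform badly for some clients. Agnostic federated learning [2] addresses this by placing weight on the largest client loss.

Communication is often the scarce resource in these systems. Practical methods therefore quantize and sparsify messages, contact few clients per round, or transmit only when a trigger fires. Tharakan and Fischione [1] combine compression and triggering with a personalized agnostic objective. They prove an $\mathcal O(T^{-1/2})$ rate in squared Moreau-envelope stationarity, and they ask how much fairness a limited communication budget allows.

A convergence rate cannot settle that question, since cheaper messages may be offset by more iterations. This paper studies its information-theoretic form: ***how many bits must any protocol send to train a model with a given fairness weight?*** The answer grows as the square root of the weight. Equivalently, within the range $1/n\le\rho\le 1$, a budget of $B$ bits supports a fairness weight of $\widetilde\Theta\big((B\varepsilon^2/(ndL\Delta))^2\big)$.

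### A. Related Work

For non-convex agnostic learning, Bai et al. [3] obtain $\widetilde{\mathcal O}(nd\varepsilon^{-8})$ communication with compression, and the analysis in [1] gives $\mathcal O(\varepsilon^{-4})$ rounds. Both use stochastic oracles and simple local steps, whereas we charge only for communication.

Lower bounds for unrestricted protocols begin with Tsitsiklis and Luo [4]. Alistarh and Korhonen [5] prove a bound of order $nd$ times a logarithm for quadratic losses, and Ghadiri et al. [6] treat regression and linear programming. These results do not capture an iteration count. For non-convex stationarity, Carmon et al. [7] show that $L\Delta/\varepsilon^2$ oracle queries are necessary. Distributed versions [8], [9] restrict the iterates or the compressors. To our knowledge, no earlier work gives a tight bit bound for the fair non-convex problem. Table I summarizes the comparison.

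**Table I: Literature review**

| Feature | [1] | [3] | [5], [6] | [8], [9] | This work |
|---|---|---|---|---|---|
| Fairness-aware objective | ✓ | ✓ | | | ✓ |
| Non-convex stationarity | ✓ | ✓ | | ✓ | ✓ |
| Lower bound for all protocols | | | ✓ | | ✓ |
| Optimal dependence on $\rho$ | | | | | ✓ |

Several ingredients are borrowed. Our algorithms use the recursive gradient estimator of SARAH and SPIDER [10], [11], prox-linear models [12], and quantization of differences [4], [5]. The factor $\sqrt n$ for the average loss is the familiar one from [11]. Hiding a descent path behind communication problems follows the local-search lower bounds of Babichenko, Dobzinski, and Nisan [13]. Our communication argument combines ideas from pointer chasing [14] and set disjointness [15].

### B. Contributions and Organization

- **An unrestricted lower bound.** Every protocol needs $\widetilde\Omega(\sqrt\rho\,ndL\Delta/\varepsilon^2)$ bits (Theorem 3). The construction reuses the same coordinates many times without creating extra stationary points, so polylogarithmic dimension suffices.
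- **Matching algorithms.** Contacting all clients once every $\rho^{-1/2}$ steps is optimal (Theorem 1). For constant $\rho$ and large $d$, the topology does not affect the complexity (Theorem 2).
- **Personalized objectives.** The lower bound extends to the graph-regularized objective of [1] under strong coupling (Corollary 1).

Section II gives the model. Sections III and IV present the upper bounds, Section V presents the lower bound, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

The clients are the nodes of a connected graph of diameter $D$. Client $i$ knows a loss $F_i:\mathbb R^d\to\mathbb R$. For $\rho\in[0,1]$, the objective is
$$\mathcal L(x)=\frac{1-\rho}{n}\sum_{i=1}^nF_i(x)+\rho\max_iF_i(x)=\max_{\lambda\in\Lambda}\sum_i\lambda_iF_i(x),\tag{1}$$
where $\Lambda$ consists of the probability vectors with all entries at least $(1-\rho)/n$.

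As in [1], [16], stationarity is measured through the Moreau envelope. With $\mu=1/(2L)$, let
$$\mathcal L_\mu(x)=\min_z\{\mathcal L(z)+L\|z-x\|^2\},\qquad \mathcal S(x)=\|\nabla\mathcal L_\mu(x)\|.$$
A point is *$\varepsilon$-stationary* if $\mathcal S(x)\le\varepsilon$. Write $K=L\Delta/\varepsilon^2$, and assume $K\ge1$.

A protocol runs for at most $T_0$ synchronous rounds. In each round, a node may send arbitrary bit strings to its neighbors or stay silent. Local computation, shared randomness, and silence are free. One designated node returns the answer. The cost is the worst-case total number of bits over all links.

Put $\ell=\log_2(ndKT_0)$. The round limit enters only through $\ell$. Some limit is needed because timing can carry information. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

### A. Assumptions

**Assumption 1 (Regularity).** Each $F_i$ is $L$-smooth and $G$-Lipschitz, with $|F_i(0)|\le G^2/L$.

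**Assumption 2 (Initial gap).** $\mathcal L(0)-\inf\mathcal L\le\Delta$.

## III. The Anchored Trust-Region Algorithm

One node acts as the root. It keeps affine models of all losses at a common anchor, and it tracks the average gradient by sampling. After $q$ steps of length $r$, the affine models contribute an error of order $\rho Lq^2r^2$ to (1). They therefore remain usable for about $\rho^{-1/2}$ steps.

**Algorithm 1.** Set $q=\lceil(\rho+1/n)^{-1/2}\rceil$, $r=\varepsilon/(4400L)$, $J=\lceil80\Delta/(r\varepsilon)\rceil$, and $x_0=0$. For $k=0,\dots,J-1$:

1. If $q$ divides $k$, send all clients an anchor $\bar x$ with $\|\bar x-x_k\|\le r$. Client $i$ returns $\hat f_i$ within $Lr^2$ of $F_i(\bar x)$ and $\hat g_i$ within $Lr$ of $\nabla F_i(\bar x)$. Set $g^k=\frac1n\sum_i\hat g_i$.
2. Otherwise, sample $q$ clients independently and uniformly. Send them $x_k$ and $x_{k-1}$ to accuracy $r/q$. Each returns the difference of its gradients at these two points to accuracy $Lr/q$. Add the mean reply to $g^{k-1}$ to obtain $g^k$.
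3. Let $x_{k+1}$ minimize, over $\|z-x_k\|\le r$, the model
$$m_k(z)=(1-\rho)\langle g^k,z\rangle+\rho\max_i\{\hat f_i+\langle\hat g_i,z-\bar x\rangle\}.$$

Return a uniformly random point among $x_0,\dots,x_{J-1}$.

**Communication accounting.** A point in a known ball of radius $R$ can be specified to accuracy $R'$ with $\lceil d\log_2(1+2R/R')\rceil$ bits. Encode points relative to the last anchor, $\hat g_i$ relative to its last value, and $\hat f_i$ relative to the last affine model. By smoothness, every ratio $R/R'$ is $\mathcal O(q^2)$, including those for the replies in step 2.

Each message therefore has $\mathcal O(d\log 2n)$ bits, apart from the first replies, which have $\mathcal O(d\log(2+G/\varepsilon))$ bits. The number of messages is
$$\mathcal O(n+nJ/q+qJ)=\mathcal O\big(n+(\sqrt\rho\,n+\sqrt n)K\big).$$

## IV. Convergence Analysis

**Lemma 1 (Moreau-Envelope Properties).** For every $x$ and $r>0$:

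(a) Some point within $\mathcal S(x)/(2L)$ of $x$ has a subgradient of $\mathcal L$ of norm $\mathcal S(x)$.

(b) $\mathcal L_\mu(x)\le\mathcal L(x)-\mathcal S(x)^2/(8L)$.

(c) $\min_{\|z-x\|\le r}\mathcal L(z)\le\mathcal L(x)-r\mathcal S(x)/4+Lr^2/2$.

*Proof.* The function $z\mapsto\mathcal L(z)+L\|z-x\|^2$ is $L$-strongly convex. Its minimizer $\hat x$ satisfies $\nabla\mathcal L_\mu(x)=2L(x-\hat x)\in\partial\mathcal L(\hat x)$. These facts give (a) and (b). For (c), if $r\le\|x-\hat x\|$, move a distance $r$ toward $\hat x$ and use convexity and (b). Otherwise take $z=x$. ∎

**Theorem 1 (Upper Bound).** Under Assumptions 1 and 2, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $9/10$. On a star it sends
$$\mathcal O\Big(d\big(n+(\sqrt\rho\,n+\sqrt n)K\big)\log 2n+nd\log(2+G/\varepsilon)\Big)$$
bits. On any other graph, relaying multiplies this by $\widetilde{\mathcal O}(D)$.

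**Theorem 2 (Arbitrary Topologies).** Under the same assumptions, on every connected graph,
$$\widetilde{\mathcal O}\big(nK\,(d+D(1+G/\varepsilon)^4)\big)$$
bits suffice to find an $\varepsilon$-stationary point with probability at least $4/5$.

*Proof.* See Appendix A.

## V. Communication Lower Bound

The hard objective decreases along a clock coordinate. Its descent is blocked by *walls*, each of which disappears when a block of coordinates holds a secret *label*. A *guide* pulls the block toward that label, but acts only when another label is already in place. Guides are hidden in long random lists, and some are held by an unknown team of clients. Finding each of these requires sending a fresh label to a constant fraction of the teams.

### A. The Hard Instances

Let $a=\max\{1,\lceil\log_4(1/\rho)\rceil\}$, let $h>a$ be an integer with $2^{h+1}\le K$, and put $b=20000\lceil\ell\rceil$. Let $d_0\ge b$ be a multiple of $1000$.

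**Tree and registers.** Take a tree with its root at level $h$ and its leaves at level $0$. A node has two children if its level exceeds $a$, and one child if its level lies in $[1,a]$. Number the nodes $1,\dots,m$ in post-order. Then $t-1$ is the last child of $t$ unless $t$ is a leaf. If $t>1$ is a leaf, then $t-1$ is a first child of level at least $a$. A node at level $j$ has scales
$$(R_t,S_t)=\begin{cases}(2^j,\ 3000\cdot2^j),&j\le a,\\ (2^a3^{(j-a)/2},\ 3000\cdot2^a3^{j-a}),&j>a.\end{cases}$$

The *side* of a node is its index among its siblings. Nodes with the same level and side share a *register* $\kappa$. This is a block of model coordinates $(R_\kappa z_\kappa,R_\kappa\zeta_\kappa)$, with $z_\kappa\in\mathbb R^{d_\kappa}$ and $\zeta_\kappa\in\mathbb R$. Here $d_\kappa=b$ for leaves and $d_\kappa=d_0$ otherwise. We write $z_t,\zeta_t,d_t$ for the register of $t$. The model also contains a clock $\tau\in\mathbb R$ and a vector $y\in\mathbb R^b$.

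Node $t$ has a label $v_t\in\{\pm d_t^{-1/2}\}^{d_t}$. The label $v_1$ is fixed, and the others are independent and uniform. Split the coordinates of each label into $1000$ equal blocks $I$.

**Schedule.** For $t=1,\dots,m$, list the event $\mathrm{Up}(t)$, followed by $\mathrm{Down}(t')$ for each child $t'$ of $t$. The *target* of $\mathrm{Up}(t)$ or $\mathrm{Down}(t)$ is $t$. The *gate* is $t-1$ for $\mathrm{Up}(t)$ and the parent of $t$ for $\mathrm{Down}(t)$. The event $\mathrm{Up}(1)$ has no gate.

The events occupy consecutive windows of $[0,\tau_*]$, of length $3R_t$ for target $t$. A geometric sum shows that the windows of a level-$j$ subtree have total length at most $60\cdot2^j$. Node $t$ is *alive* from the start $s_t$ of $\mathrm{Up}(t)$ to the end of $\mathrm{Down}(t)$, and the root stays alive. Nodes sharing a register have non-overlapping lives.

Let $\sigma(s)=6s^5-15s^4+10s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$ and satisfies $\min(\sigma,1-\sigma)\le\sigma'\le2$. An event with target $t$ starting at time $s$ has a ramp and a cutoff,
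$$\sigma\Big(\frac{\tau-s}{R_t}-1\Big)\quad\text{and}\quad\chi(\tau)=\sigma\Big(\frac{\tau-s}{R_t}\Big)\sigma\Big(3-\frac{\tau-s}{R_t}\Big).$$
Denote the two ramps of $t$ by $\mathrm{up}_t$ and $\mathrm{dn}_t$, with $\mathrm{dn}_m=0$. The wall height is
$$p_t=(\mathrm{up}_t-\mathrm{dn}_t)\,q_t,\qquad q_t=\frac{S_t}6+4(\tau-s_t)+\sum_{t'\text{ child of }t}S_{t'}\,\mathrm{dn}_{t'}.\tag{2}$$
In $q_m$, replace $\tau$ by a fixed smooth nondecreasing truncation that equals $\tau$ up to $\tau_*+1$ and is constant after $\tau_*+2$. The last two terms of $q_t$ are at most $S_t/6$ and $2S_t/3$ during the life of $t$. Hence $S_t/6\le q_t\le S_t$ there.

**Lists.** Put $P=2005$, $n'=\lfloor n/(2bP)\rfloor$, and $n_1=2bn'$. There are $P-1$ *main players* and $n'$ *teams*.

A list with gate $g$ has $2^{d_g/100}$ independent uniform entries. Each entry consists of an *address* in $\{\pm d_g^{-1/2}\}^{d_g}$ and possibly a *payload*, drawn from the same set as the planted payload below. To *plant* an entry is to write it over a uniformly random position. The planted address is always $v_g$.

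| Holder | One list for each | Gate | Planted payload |
|---|---|---|---|
| Players $\mathsf A$ and $\mathsf B$ (separate lists) | node $t$ | $t$ | none |
| Player $\mathsf U_{t\bmod2}$ | non-leaf $t$ | $t-1$ | $v_t$ |
| Player $\mathsf D_{\mathrm{side}(t),I}$ | non-root $t$ | parent of $t$ | block $v_{t,I}$ |
| Every team | leaf $t>1$ | $t-1$ | $v_t$ |

In the last row, only one team's list is planted. This team is chosen uniformly and independently for each leaf.

Call the instance *separated* if any two addresses of equal dimension are more than $1$ apart, unless they are copies of one planted label. A pair fails with probability at most $e^{-d_g/8}$ by Hoeffding's inequality. There are at most $2^{2\ell}$ lists, so separation holds with probability at least $0.99$.

**Functions of the main players.** Define
$$\beta(z)=\sigma(2-16\|z\|),\quad \tilde\beta(z)=\sigma(2-4\|z\|),\quad V(z)=\frac{\|z\|^2}{1+\|z\|^2},$$
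$$\psi(s)=\sigma(3s-1),\quad H(s)=\sqrt{1+s^2}-1,\quad W(z)=\int_0^{\|z\|}\sigma(s-2)\,ds.$$
Let $\phi(0)=0$ and $\phi'(\tau)=2\sigma(\tau-\tau_*)-1$. Let $B_t(z)$ be the sum of $\beta(z-w)$ over the addresses $w$ in $\mathsf B$'s list for $t$. Define $A_\kappa$ in the same way from all of $\mathsf A$'s lists for register $\kappa$. With small absolute constants $\eta\ll\eta_0\ll1$, set
$$f_{\mathsf A}=\phi(\tau)+\sum_\kappa\Big[R_\kappa W(z_\kappa)+100S_\kappa H\big(\zeta_\kappa-A_\kappa(z_\kappa)\big)\Big]+\eta\sum_{\text{leaves }t}\chi_{\mathrm{Up}(t)}V(z_t-y),$$
$$f_{\mathsf B}=\sum_tp_t(\tau)(1-o_t),\qquad o_t=\psi(\zeta_t)B_t(z_t).$$
For the leaf $t=1$, use $v_1$ in place of $y$.

Each list of a player $\mathsf U$ or $\mathsf D$ belongs to an Up or Down event, respectively, with gate $g$, target $t$, and cutoff $\chi$. Each entry $(w,v)$ adds to its holder's function the term
$$\eta R_t\,\chi(\tau)\,\tilde\beta(z_g-w)\,V(z_t-v),\tag{3}$$
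with $z_{t,I}$ in place of $z_t$ for a player $\mathsf D$. The terms (3) and the leaf terms of $f_{\mathsf A}$ are the guides. Let $f$ be the sum of the main players' functions.

**Functions of the teams.** For a leaf $t>1$, let $\tilde\chi_t$ equal $1$ on the window of $\mathrm{Up}(t)$ and fall to $0$, following $\sigma$, over a distance $2^a$ on each side. The window just before $\mathrm{Up}(t)$ is a Down event of length at least $1.5\cdot 2^a$. The level-$a$ ancestor of $t$ is raised later, in a window of length $3\cdot2^a$. Hence the $\tilde\chi_t$ have disjoint supports, and $\mathrm{up}_{t-1}-\mathrm{dn}_{t-1}=1$ on the support of $\tilde\chi_t$.

Team $j$ has the signal
$$\theta_j=\sum_{\text{leaves }t>1}\tilde\chi_t(\tau)\sum_{(w,v)\text{ in its list for }t}\tilde\beta(z_{t-1}-w)\,v\ \in\mathbb R^b.$$
Its $2b$ members hold the functions $\pm\eta_0\sqrt b\,(y_l-2\theta_{j,l})$, for $l=1,\dots,b$.

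Under separation, at most one summand over all teams is nonzero at any point. With $\theta=\sum_j\theta_j$, the maximum over all team members is therefore
$$M=\eta_0\big(\sqrt b\,\|y-\theta\|_\infty+\|\theta\|\big).\tag{4}$$
A team thus conveys a label by shifting linear functions by a constant amount. At weight $\rho$, such a shift can be switched on over a distance $2^a\approx\rho^{-1/2}$ with bounded curvature. This is the origin of the factor $\sqrt\rho$.

**Client losses.** Add coordinates $u\in\mathbb R^P$ restricted to the subspace $\sum_ru_r=0$. Put $\omega=(1-\rho)n_1/n+\rho/P$, which lies in $[1/(2P),1/P]$. Let $U=C(2^h+\sqrt b/\rho)$.

- For each main player $r<P$, give $n_1$ clients the loss $f_r/\omega+Uu_r$.
- Give each team member $P/\rho$ times its function, plus $Uu_P$.
- Give any remaining clients the constant loss $-C2^h$.

### B. Technical Lemmas for the Lower Bound

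**Lemma 2 (Regularity).** On separated instances, the losses are $\mathcal O(1)$-smooth and $2U$-Lipschitz. Moreover, $|F_i(0)|$ and $\mathcal L(0)-\inf\mathcal L$ are $\mathcal O(2^h)$.

**Lemma 3 (Stationary Points Reveal the Last Label).** There is an absolute constant $\delta>0$ with the following property. On a separated instance, every point with a subgradient of $\mathcal L$ of norm at most $\delta$ satisfies $\|z_m-v_m\|\le1/8$.

*Proof.* See Appendix B.

Now consider a game between a coordinator without input and the holders of the lists. Each team counts as one player. In each step, the coordinator chooses a player, sends it one bit, and receives one bit.

**Lemma 4 (The Last Label Is Hard to Find).** Let $n'\ge C$. After $c\,2^{h-a}n'd_0$ steps of a deterministic game, the coordinator can guess $15/16$ of the signs of $v_m$ with probability at most $1/10$.

*Proof.* See Appendix C.

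### C. The Optimal Communication Cost

**Theorem 3 (Lower Bound).** Suppose that
$$0<\rho\le1,\qquad K\ge C/\sqrt\rho,\qquad\min\{n,d\}\ge C\ell^2,\qquad G\ge C\varepsilon\big(K+\sqrt\ell/\rho\big).$$
Consider any protocol, on any graph, that returns an $\varepsilon$-stationary point with probability at least $1/2$ whenever Assumptions 1 and 2 hold. Its cost is at least
$$\frac{c}{\ell^3}\cdot\sqrt\rho\;nd\;\frac{L\Delta}{\varepsilon^2}.$$

Up to logarithmic factors, this matches Theorem 1 when $\rho\ge1/n$ and $D$ is polylogarithmic. It matches Theorem 2 when $\rho$ is constant and $d\ge D(G/\varepsilon)^4$.

**Corollary 1 (Personalized Objective).** Fix positive edge weights $a_{ij}$ and $\varrho>0$, and consider the objective of [1],
$$\mathcal P(\mathbf w)=\sum_iF_i(w_i)+\frac\alpha2\sum_{(i,j)}a_{ij}\|w_i-w_j\|^2+\varrho\max_iF_i(w_i).$$
Assume the hypotheses of Theorem 3 with $\rho=\varrho/(n+\varrho)$. Let $0<\mu'<1/((1+\varrho)L)$, and let $\alpha$ be sufficiently large. A protocol that achieves $\frac1n\|\nabla\mathcal P_{\mu'}(\mathbf w)\|^2\le\varepsilon^2$ with probability $2/3$ on all such instances needs
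$$\Omega\big(\sqrt{n\min\{\varrho,n\}}\;dK/\ell^3\big)$$
bits.

*Proof.* See Appendix D.

## VI. Conclusion

The bit complexity of fair non-convex learning grows as the square root of the fairness weight. Weights of order $1/n$ fit within the standard variance-reduced budget for the average loss. At constant weight, compression, sampling, and triggering save at most logarithmic factors in the worst case.

The hard losses have long descriptions, so structured model classes may allow further savings. We also charge for each link separately, which excludes free broadcast. We have not determined the complexity for $\rho\ll1/n$, for small $\rho$ on graphs of large diameter, or for weakly coupled personalized models.

## Appendix A: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Let $e_k=\|g^k-\frac1n\sum_i\nabla F_i(x_k)\|$. This error is at most $2Lr$ at a refresh. Each of the next $q-1$ steps adds a rounding error of at most $3Lr/q$. It also adds a martingale difference with second moment at most $L^2r^2/q$. Hence $\mathbb Ee_k\le6Lr$.

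If $\|z-x_k\|\le r$, then $\|z-\bar x\|\le2qr$. Each affine model then has error at most $(1+2q+2q^2)Lr^2\le5q^2Lr^2$. Since $\rho q^2\le4$, the model $m_k$ approximates $\mathcal L$ on this ball, up to an additive constant, within $re_k+21Lr^2$. Lemma 1(c) gives
$$\mathbb E\mathcal L(x_{k+1})\le\mathbb E\mathcal L(x_k)-\tfrac r4\,\mathbb E\mathcal S(x_k)+55Lr^2.$$
Summing over $k$,
$$\frac1J\sum_k\mathbb E\mathcal S(x_k)\le\frac{4\Delta}{rJ}+220Lr\le\frac\varepsilon{10}.$$
Markov's inequality and the accounting in Section III finish the proof. ∎

### B. Proof of Theorem 2

Use a spanning tree of depth at most $D$, and put $\delta=\varepsilon^2/800$. At a common iterate $x$, let $f_i=F_i(x)$ and $g_i=\nabla F_i(x)$. A subscript $\lambda$ denotes a $\lambda$-weighted sum.

Each node sends the root a value $\hat f_i$ within $\delta/L$ of $f_i$. It also sends a rounded image $\tilde g_i$ of $g_i$ under a fresh shared random projection. By the Johnson–Lindenstrauss lemma, $\mathcal O((1+G/\varepsilon)^4\log(2nK))$ coordinates preserve all inner products within $\delta$. This holds throughout $\mathcal O(K)$ iterations with probability $9/10$.

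The root maximizes $Z(\lambda)=\hat f_\lambda-\|\tilde g_\lambda\|^2/(2L)$ over $\Lambda$ and sends each node its weight. The tree sums $g_\lambda$, and the root broadcasts a point $x^+$ within $\delta/(LG)$ of $x-g_\lambda/L$. Logarithmically many bits per number suffice.

Optimality of $\lambda$ gives, for all $\lambda'\in\Lambda$,
$$\hat f_{\lambda'}-\langle\tilde g_{\lambda'},\tilde g_\lambda\rangle/L\le\hat f_\lambda-\|\tilde g_\lambda\|^2/L.$$
By smoothness, $\mathcal L(x^+)\le Z(\lambda)+3.5\delta/L$. Smoothness also gives
$$\mathcal L_\mu(x)\ge\min_s\{f_\lambda+\langle g_\lambda,s\rangle+\tfrac L2\|s\|^2\}=f_\lambda-\|g_\lambda\|^2/(2L).\tag{5}$$
The right side is at least $Z(\lambda)-1.5\delta/L$. By Lemma 1(b),
$$\mathcal L(x^+)\le\mathcal L(x)-\mathcal S(x)^2/(8L)+5\delta/L.$$
After $\lceil160K\rceil$ iterations, the mean of $\mathcal S^2$ is at most $\varepsilon^2/10$. Return a random iterate. ∎

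## Appendix B: Proofs of Lemmas 2 and 3

Call $t$ *steady* if $\mathrm{up}_t-\mathrm{dn}_t=1$, and *moving* if this quantity lies in $(0,1)$. All other nodes have $p_t=p_t'=0$. A moving node is the current target, and its event has $\chi=1$.

For $\tau\le\tau_*$, a steady node has $p_t\ge S_t/6$ and $p_t'=4$. The only exception is the gate of a current Down event, for which $4\le p_t'\le4+2S_t/R_t$. At most two nodes below level $a$ are alive at once, and at most two at each other level. Therefore
$$\sum_{t\text{ steady}}p_t'R_t/S_t\le C.\tag{6}$$

### A. Proof of Lemma 2

By separation, the bumps in each list, and in each $A_\kappa$, have disjoint supports. Each derivative in a register contributes a factor $\mathcal O(1/R_\kappa)$, and $S_\kappa\le3000R_\kappa^2$. The register terms of $f_{\mathsf A}$ and $f_{\mathsf B}$ thus have bounded block-diagonal Hessians in the register coordinates.

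For the current target and gate, $|p_t'|\le CS_t/R_t$ and $|p_t''|\le CS_t/R_t^2$. The same holds for the root after $\tau_*$. Other nodes have $p_t''=0$ and contribute clock–register blocks of norm $\mathcal O(1/R_t)$, which are square-summable. So $f_{\mathsf B}$ is $\mathcal O(1)$-smooth.

At most $1000$ guides are nonzero at a point, and always $R_g\ge R_t/2$. Their sum $\Gamma$ therefore has gradient and Hessian of norm at most $C\eta$, as does each player's part of it. A team member's function has Hessian norm at most $C4^{-a}\le C\rho$, which cancels its multiplier $P/\rho$.

The same estimates bound the gradients of the main functions by $C2^h$, and those of the scaled team functions by $C\sqrt b/\rho$. We choose $U$ to bound the gradients of all losses before the $u$-terms are added.

In the average loss, the $u$-terms cancel, and the team functions cancel in pairs. The maximum loss is at least the mean of the $P$ group maxima, where all teams form one group. This mean is $f/(P\omega)+M/\rho$. Since $M\ge0$ and $f\ge-\tau_*-1$, the constant clients never attain the maximum. Also $\mathcal L\ge\text{const}+f+M$, with equality at the origin, where $f=M=0$. The gap is thus at most $\tau_*+1$. ∎

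### B. Proof of Lemma 3

Below, $C$ does not depend on $\eta_0,\eta,\delta$. We choose these constants sufficiently small, in that order.

*Step 1: removing $u$.* A subgradient of $\mathcal L$ assigns convex weights $\lambda_r$ to the $P$ groups in the maximum. Its $u$-component is $\rho U(\lambda_r-1/P)_r$, of norm at most $\delta$. Replacing every $\lambda_r$ by $1/P$ changes the other components by at most $\rho U\sum_r|\lambda_r-1/P|\le\sqrt P\delta$. Hence some $\xi_M\in\partial M$ satisfies
$$\xi=\nabla f+\xi_M,\qquad\|\xi\|\le C\delta.$$
The components of $\xi_M$ outside $y$ have norm at most $C\eta_0$.

*Step 2: $y=\theta$.* Otherwise, (4) and convexity in $y$ show that the $y$-component of $\xi_M$ has norm at least $\eta_0$. This is impossible, since $\|\nabla_yf\|\le C\eta$.

*Step 3: the registers.* Let $t$ be steady or moving, and drop the index on $z,\zeta,v,R,S,A,B$. Then
$$|\partial_\zeta f|=|100S\,H'(\zeta-A)-p_t\psi'(\zeta)B|\le C\delta R.$$
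Since $p_t\le S$ and $\psi'\le6$, this forces $|\zeta-A|\le0.1$. Adding $(\partial_\zeta f)\nabla A$ to the $z$-derivative eliminates $H$ and gives
$$\big\|R\nabla W(z)+E+\nabla_z\Gamma+R\,\xi_{M,z}\big\|\le C\delta R,\tag{7}$$
where $\xi_{M,z}$ is the corresponding block of $\xi_M$ and
$$E=-p_t\big[\psi(\zeta)\nabla B+\psi'(\zeta)B\nabla A\big].$$

Suppose $\|z-v\|\ge1/8$. Either $B=0$ and $\nabla B=0$, or $z$ is near an unplanted address of $\mathsf B$. In the second case $A=0$, so $\psi(\zeta)=\psi'(\zeta)=0$. In both cases, $o_t=0$ and $E=0$.

Suppose $\|z-v\|<1/8$. Then $A=B=\beta(z-v)$ locally. So $E$ is a nonnegative multiple of $z-v$, and $\|E\|\ge p_t\psi(\zeta)\min(\beta,1-\beta)$. If $\beta\le0.8$, then $o_t\le4\psi(\zeta)\min(\beta,1-\beta)$. If $\beta>0.8$, then $\psi(\zeta)=1$ and $1-o_t=1-\beta$. As $\nabla W=0$ here, (7) gives, for every steady $t$,
$$\min(o_t,1-o_t)\le C\eta_0R_t/S_t.\tag{8}$$

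*Step 4: a guided target is in place.* Let $t$ be moving. Suppose its event is $\mathrm{Up}(1)$, or its gate satisfies $\|z_g-v_g\|\le1/4$. We claim that $o_t=1$.

By separation, only planted entries act. If the event is $\mathrm{Up}(t)$ for a leaf $t>1$, Step 2 gives $y=v_t$. As a function of $z$, the sum $\Gamma$ is therefore $\eta RV(z-v)$ or $\eta R\sum_IV(z_I-v_I)$. Moreover $\xi_{M,z}=0$, because the teams read only the register of a steady node.

Take the inner product of the vector in (7) with $(z-v)/\|z-v\|$. Every term is nonnegative. If $\|z\|\ge3$, the $W$-term is at least $R/2$. If $\|z\|<3$, the $\Gamma$-term is at least $\eta R\|z-v\|/145$. For $\delta\ll\eta$, it follows that $\|z-v\|\le1/16$, and hence $o_t=1$.

*Step 5: the clock.* For $\tau\le\tau_*$,
$$\xi_\tau=-1+\Sigma+\mathcal O(\eta_0),\qquad\Sigma=\sum_tp_t'(1-o_t).$$
Only the target of a Down event can contribute a negative term, and that term is at least $-S_t\mathrm{dn}_t'$. By (2), the gate of this event has $p_g'=4+S_t\mathrm{dn}_t'$.

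If there is a moving node not covered by Step 4, its gate is steady and has $o_g=0$. Then $\Sigma\ge4$.

Otherwise only steady nodes contribute. If one has $o_t\le1/2$, then $\Sigma\ge2$. If none does, (6) and (8) give $\Sigma\le C\eta_0$. In every case $|\xi_\tau|\ge1/2$, a contradiction.

Thus $\tau>\tau_*$, and only the root is alive. If $\|z_m-v_m\|>1/8$, then $o_m=0$. In that case $\xi_\tau\ge\phi'+p_m'-C\eta_0\ge1/2$, again a contradiction. ∎

## Appendix C: Proof of Lemma 4

Let $t_1=1<t_2<\dots<t_s$ be the leaves, where $s=2^{h-a}$. Let $j_k$ be the team planted for $t_k$. Put
$$B_0=\lfloor d_0/4000\rfloor,\qquad T=\lfloor(s-1)n'B_0/200\rfloor,\qquad\gamma=2^{-b/2000}\le2^{-10\ell}.$$
We treat games of exactly $T$ steps. Note that $b\le T\le2^\ell$. The number $m'$ of planted entries is also at most $2^\ell$.

**One planted entry.** Fix a player, its transcript, and the entries already planted in its lists. Let $Q$ be the probability, over the rest of its input, that its replies agree with the transcript. Choose one of its unplanted lists, with gate $g$ and size $N$. Let $Q_e$ be the same probability after planting $e$ in that list.

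Call $e$ *bad* if $Q\ge2^{-4T}$ and $Q_e<(1-\gamma)Q$. We claim that
$$\text{the fraction of bad entries is at most }2^{-d_g/250}.\tag{9}$$

To see this, condition on agreement. Then $Q_e/Q$ is the density, relative to the uniform law, of the entry at a random position of the list. The conditioned list has relative entropy at most $4T$ from uniform. By superadditivity and convexity, the random entry has relative entropy at most $4T/N$. Pinsker's inequality bounds the bad fraction by $\sqrt{2T/N}/\gamma$, which proves (9).

**Hybrids.** Plant the entries one at a time, in increasing order of their gates. Among entries with gate $g$, put the one with payload $v_{g+1}$ last. The assignment of lists to players ensures the following property:

$(*)$ When a player receives an entry with gate $g$, its earlier planted entries involve only $v_1,\dots,v_{g-1}$.

For the players $\mathsf U$, this uses parity. For the teams, it uses the fact that their gates are not leaves.

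Let $\mathcal H_k$ be the input distribution just before the team entry for $t_k$ is planted. Let $X$ collect all labels and all indices $j_k$. Under $\mathcal H_k$, the inputs do not depend on $j_k,\dots,j_s$ or on $v_{t_k},\dots,v_m$.

Set $T_1=0$. Let $T_k$ be the step at which team $j_k$ is addressed for the $B_0$-th time after step $T_{k-1}$, or $\infty$ if there is no such step. Let $\Pi_k$ be the transcript through step $\min(T_k,T)$.

**Claim.** For $2\le k\le s$, the law of $(X,\Pi_k)$ under any later hybrid is within total variation distance $3km'\gamma$ of its law under $\mathcal H_k$.

*Proof.* We use induction on $k$. Given $X$, the probability of a stopped transcript is the product of the players' agreement probabilities. Draw $(X,\Pi_k)$ from $\mathcal H_k$. There are at most $2^{T+1}$ transcripts. So, except with probability $2^{1-2T}\le\gamma$, every factor is at least $2^{-3T}$. We now bound the probability that each remaining entry is bad when its turn comes.

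The first entry is $e=(v_{t_k-1},v_{t_k})$, held by team $j_k$. This team's transcript in $\Pi_k$ is one of at most $4^{B_0+1}\le2^{d_0/1000}$ extensions of its transcript in $\Pi_{k-1}$. By (9), the union of their bad sets has measure at most $\gamma$. By $(*)$, this union is determined by $\Pi_{k-1}$, the indices, and the labels before $v_{t_k-1}$.

Under $\mathcal H_{k-1}$, the entry $e$ is uniform and independent of these data. By induction, it lies in the union with probability at most $\gamma+3(k-1)m'\gamma$ under $\mathcal H_k$. For $k=2$, the bound holds directly because $\Pi_1$ is empty.

Every later entry has a gate $g\ge t_k$. Under $\mathcal H_k$, the labels from $v_g$ onward are independent of $\Pi_k$, the indices, and the earlier labels. By $(*)$, they are independent of the relevant bad set. If the payload is absent or equals $v_{g+1}$, the entry is uniform, so it is bad with probability at most $\gamma$. Otherwise the payload is a block of a child's label and has at most $2^{d_g/1000}$ possible values. A union bound over these values and (9) again give probability at most $\gamma$.

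Suppose no exception occurs. Each planting then reduces one factor by at most the fraction $\gamma$, and all factors stay above $2^{-4T}$. So the later hybrid gives the pair $(X,\Pi_k)$ at least $1-m'\gamma$ times its probability under $\mathcal H_k$. The total variation distance is at most
$$3(k-1)m'\gamma+(2m'+1)\gamma\le3km'\gamma.\qquad∎$$

**Conclusion.** Call stage $k$ *fast* if $T_k\le T$ and $T_k-T_{k-1}\le n'B_0/100$. In that many steps, at most $n'/100$ teams can be addressed $B_0$ times. Under $\mathcal H_k$, the index $j_k$ is independent of the whole run and of $T_{k-1}$. By the Claim, stage $k$ is fast with probability at most $0.02$ under the true distribution.

If $T_s\le T$, at least half of the $s-1$ stages are fast. By Markov's inequality, this has probability at most $0.04$.

If $T_s>T$, the guess is a function of $\Pi_s$, which is independent of $v_m$ under $\mathcal H_s$. By Hoeffding's inequality and the Claim, this case contributes success probability at most $e^{-d_0/4}+3sm'\gamma<0.01$. ∎

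## Appendix D: Proofs of Theorem 3 and Corollary 1

### A. Proof of Theorem 3

Let $L_0\ge1$ be the smoothness constant in Lemma 2, and take $\delta\le1/4$ in Lemma 3. Put $\nu=\varepsilon L_0/(\delta L)$. Replace each loss $F_i(x)$ by $(L\nu^2/L_0)F_i(x/\nu)$.

The new losses are $L$-smooth, gradients are multiplied by $\varepsilon/\delta$, and the gap is at most $C2^h\varepsilon^2/L$. Choose $2^h=\Theta(K)$ small enough that this is at most $\Delta$. The hypotheses give $h>a$ and the rest of Assumption 1.

Let $d_0$ be the largest multiple of $1000$ not exceeding $d/(5h)$. Then $d_0\ge b$, and the construction uses at most $(2h+1)(d_0+1)+b+P\le d$ coordinates.

By Lemmas 1(a) and 3, an $\varepsilon$-stationary output satisfies
$$\|z_m-v_m\|\le1/8+\delta/(2L_0)\le1/4.$$
Each wrong sign contributes at least $1/d_0$ to the squared distance. So at least $15/16$ of the signs of $z_m$ are correct.

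Now take a protocol of cost $B$. Fix its random coins so that it succeeds with probability at least $0.49$ on the random instance. Let each player simulate the clients built from its lists, and let the coordinator simulate the constant clients.

Each player reports the next round in which one of its clients would transmit if nothing further arrived. The coordinator advances to the earliest such round. It relays each transmitted bit together with its sender, recipient, and round number, and it collects new reports from the affected players. At the end, the output node reports the signs of $z_m$.

This game has $\mathcal O((B+n')\ell+d_0)$ steps. Lemma 4 gives
$$(B+n')\ell+d_0\ge c\,2^{h-a}n'd_0.$$
Since $\min\{n,d\}\ge C\ell^2$, the terms $n'\ell$ and $d_0$ total at most half of the right side. Finally, $2^{h-a}\ge c\sqrt\rho K$, $n'\ge cn/\ell$, and $d_0\ge cd/\ell$. ∎

### B. Proof of Corollary 1

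Suppose the protocol succeeds, and let $\hat{\mathbf w}$ be the proximal point of its output. Then $\|\mathbf w-\hat{\mathbf w}\|\le\sqrt n\,\varepsilon/L$, and $\mathcal P$ has a subgradient of norm at most $\sqrt n\,\varepsilon$ at $\hat{\mathbf w}$.

The loss gradients are bounded and the graph is connected. Hence $\max_{i,j}\|\hat w_i-\hat w_j\|\to0$ as $\alpha\to\infty$, uniformly over instances. Sum the blocks of the subgradient, which cancels the coupling term, and divide by $n+\varrho$. This gives a $\lambda\in\Lambda$ such that, for every $j$,
$$\Big\|\sum_i\lambda_i\nabla F_i(\hat w_j)\Big\|\le\varepsilon+o(1),\qquad\sum_i\lambda_iF_i(\hat w_j)\ge\mathcal L(\hat w_j)-o(1).$$

By (5) and Lemma 1(b), $\mathcal S(\hat w_j)\le3\varepsilon$ for large $\alpha$. At least $15/16$ of the nodes have $\|w_j-\hat w_j\|\le4\varepsilon/L$. The proximal map of $\mathcal L$ is $2$-Lipschitz, so $\mathcal S$ is $6L$-Lipschitz.

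A uniformly random node therefore holds a $27\varepsilon$-stationary point of (1) with probability greater than $1/2$. Apply Theorem 3 at this accuracy and use $n\sqrt\rho\ge\sqrt{n\min\{\varrho,n\}/2}$. ∎
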